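# Radius and Spectrum Determine the Shape of Diffusion Sampling Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion trajectories nearly coincide after an orthogonal transformation. For spherical Gaussian mixtures whose means span $r$ dimensions and have norm at most $R$, Zheng et al. bounded the alignment error by $O(\sqrt r+R)$. This is uninformative when the means have full rank or norm of order $\sqrt d$. We determine the alignment error for mixtures of $S$ Gaussians with arbitrary means and unequal, anisotropic covariances, up to an additive $O(\sqrt{\log 2S})$ term that does not depend on $d$, $r$ or $R$. When $\log S=o(d)$, trajectories are asymptotically consistent if and only if the sampled components asymptotically agree in mean norm and covariance spectrum. For spherical mixtures the additive term is $O(1+\sqrt{\min\{r,\log S\}})$, and this order is optimal. We also prove consistency for smoothed data satisfying a Poincaré inequality, with no restriction on rank or entropy.

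## 1 Introduction

Diffusion models can generate samples by solving a probability flow ODE [1]. The resulting trajectories are close to low-dimensional curves and have nearly the same shape [2, 3, 4]. This regularity is used to justify sharing time schedules and extrapolation coefficients across samples.

Zheng et al. [5] proved a version of this statement for Gaussian mixtures with one shared spherical covariance. Their error is negligible when $r=o(d)$ and $R=o(\sqrt d)$, that is, when the means themselves are negligible relative to the noise. Normalized data typically have $R\asymp\sqrt d$, and then the bound is as large as the trajectory. Chen et al. [6] subsequently studied anisotropic covariances, but for a single Gaussian and through individual Gram entries.

We attach an explicit curve to each mixture component and show that each sampled trajectory is, with high probability, nearly congruent to one of these curves. Our contributions are the following.

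- We give a two-sided estimate of the alignment error for Gaussian mixtures with unequal covariances. It needs no assumption on the rank, size or separation of the means, and it implies the main theorem of [5].
- We obtain a necessary and sufficient condition for asymptotic consistency when there are $e^{o(d)}$ components. Both this range and the order of the error are optimal.
- We extend consistency to non-Gaussian components satisfying a Poincaré inequality, with relative error $O(d^{-1/4})$.

## 2 Preliminary

***Diffusion Models.*** Let $\beta:[0,T]\to(0,\infty)$ be integrable and set $\alpha_t=\exp(-\frac12\int_0^t\beta)$. Let $p_t$ be the law of $\alpha_tx_0+\sqrt{1-\alpha_t^2}\,\xi$, where $x_0\sim p_0$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The probability flow ODE (PF-ODE) is
$$\dot x_t=-\tfrac12\beta(t)\bigl(x_t+\nabla\log p_t(x_t)\bigr).$$
Throughout, $p_0=\sum_{s=1}^S\pi_sq_s$ with $\pi_s>0$. Each $q_s$ is the convolution of $\mathcal N(0,\sigma_0^2I)$, $\sigma_0>0$, with a law having finite second moment. Put
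$$\nu_t^2=\alpha_t^2\sigma_0^2+1-\alpha_t^2,\qquad \bar\nu=\max\{1,\sigma_0\},\qquad \kappa=\log\frac{\nu_T}{\alpha_T\sigma_0},\qquad N_T=2+\log_2\frac1{\alpha_T}.$$

Let $x^{(1)},\dots,x^{(M)}$ be exact trajectories started independently from $p_T$. Give each trajectory a *label* $C_m$, drawn from the posterior weights $\pi_sq_s/p_0$ at its endpoint $x_0^{(m)}$. The labels are i.i.d. with $\mathbb P(C_m=s)=\pi_s$. We drop the index for a single trajectory, and write $\mathcal I=I(C;x_0)\le\log S$ for the mutual information.

***Trajectory Regularity.*** For a curve $x$, let $D^x_t=x_t-x_T$. The *alignment error* is the pseudometric
$$\Delta(x,y)=\inf_{H\in O(d)}\ \sup_{0\le t\le T}\|D^x_t-HD^y_t\|.$$
For $q_s=\mathcal N(\mu_s,\sigma_0^2I)$, let $r=\dim\operatorname{span}\{\mu_s\}$ and $R=\max_s\|\mu_s\|$. Theorem 3.1 of [5] states that, with probability at least $1-\delta$, all pairwise alignment errors on a time grid are at most
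$$C_{T,1}\,\nu_T\bigl(\sqrt r+\sqrt{\log(M/\delta)}\bigr)+C_{T,2}\,R.\tag{1}$$

## 3 Methodology

### 3.1 The Shape of Gaussian Mixture Trajectories

In this subsection,
$$q_s=\mathcal N(\mu_s,\Sigma_s),\qquad \sigma_0^2I\preceq\Sigma_s\preceq\Lambda^2I,\qquad\Lambda\ge1.$$
The covariances need not commute. We call the mixture *spherical* if every $\Sigma_s$ equals $\sigma_0^2I$.

Let $\ell_{s,1}\le\dots\le\ell_{s,d}$ be the eigenvalues of $\Sigma_s^{1/2}$. The *canonical curve* of component $s$ is
$$\Gamma_s(t)=\Bigl(\alpha_t\|\mu_s\|,\ \sqrt{\alpha_t^2\ell_{s,2}^2+1-\alpha_t^2},\ \dots,\ \sqrt{\alpha_t^2\ell_{s,d}^2+1-\alpha_t^2}\Bigr).$$
One eigenvalue is omitted so that the curve lies in $\mathbb R^d$. Its endpoint $\Gamma_s(0)=(\|\mu_s\|,\ell_{s,2},\dots,\ell_{s,d})$ records the radius and spectrum of the component. We state the results with a sketch here; Appendix A has the full proofs.

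**Theorem 3.1 (Two-sided cross-trajectory consistency).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\max_m\Delta(x^{(m)},\Gamma_{C_m})\le\mathcal E$, and hence*
$$\max_{m,m'}\Bigl|\Delta(x^{(m)},x^{(m')})-\Delta(\Gamma_{C_m},\Gamma_{C_{m'}})\Bigr|\le2\mathcal E.\tag{2}$$

*(a) In general one may take*
$$\mathcal E=8\bar\nu\kappa\sqrt{\log\frac{2SM}\delta}+\Lambda\Bigl(14+\sqrt{2\log\frac{2M}\delta}\Bigr).$$

*(b) For a spherical mixture one may take*
$$\mathcal E=26\,\bar\nu\sqrt{\min\{r,\log S\}+2\log\frac{2MN_T}\delta}.$$

*In all cases, $\mathbb E\,\Delta(x,\Gamma_C)\le2\bar\nu\sqrt{\kappa\mathcal I}+14\Lambda$, and*
$$\Delta(\Gamma_s,\Gamma_j)\le\|\Gamma_s(0)-\Gamma_j(0)\|.\tag{3}$$

**Corollary 3.2 (Criterion for asymptotic consistency).** *Fix the schedule, $\sigma_0$ and $\Lambda$, and let $d\to\infty$. Assume one of the following:*

- *$\log(SM)=o(d)$;*
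- *$M$ is fixed and $\mathcal I=o(d)$;*
- *the mixture is spherical and $r+\log M=o(d)$.*

*Then*
$$\max_{m,m'}\frac{\Delta(x^{(m)},x^{(m')})}{\sqrt d}\xrightarrow{\mathbb P}0\quad\Longleftrightarrow\quad\max_{m,m'}\frac{\|\Gamma_{C_m}(0)-\Gamma_{C_{m'}}(0)\|}{\sqrt d}\xrightarrow{\mathbb P}0.$$

*Proof sketch.* Run the ODE from data to noise. After rescaling, this direction is nonexpansive for every data law. The trajectory therefore stays near the trajectory of its own component, and an inequality for pairs of Gaussians bounds the accumulated error.

For a single Gaussian, we view each coordinate as an element of a Sobolev space of functions of time. Alignment then reduces to a Bures–Wasserstein distance, which we bound independently of $d$. Part (b) uses a determinant inequality for the flow to avoid accumulating error across noise scales. Necessity in the corollary follows because the shape of $\Gamma_s$ determines its radius and spectrum. ∎

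**Remark.** Inequality (2) also holds on any time grid, since the grid version of $\Delta$ is a smaller pseudometric. For spherical mixtures, the right side of (3) is $\bigl|\|\mu_s\|-\|\mu_j\|\bigr|\le R$. Also $\bar\nu/\nu_T\le\max\{\alpha_T^{-1},(1-\alpha_T^2)^{-1/2}\}$. Thus (b) implies (1), with constants depending only on the schedule. For polynomially many means on the sphere of radius $\sqrt d$, (1) gives $O(\sqrt d)$, whereas (b) gives $O(\sqrt{\log(dM/\delta)})$.

The proof of (b) also complements the $(r+1)$-dimensional subspace found in [5]. Up to the same error, two dimensions suffice.

**Proposition 3.3 (Approximate planarity).** *For a spherical mixture, let $Z=(x_0-\mu_C)/\sigma_0$. With probability at least $1-\delta$,*
$$\sup_t\|x_t-\alpha_t\mu_C-\nu_tZ\|\le8\bar\nu\sqrt{\min\{r,\log S\}+2\log(N_T/\delta)}.$$

### 3.2 Consistency Beyond Gaussian Components

For general components the limiting curve is no longer explicit, but concentration of measure still forces a common shape.

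**Theorem 3.4 (Poincaré components).** *Suppose every $q_s$ satisfies $\operatorname{Var}_{q_s}h\le\Lambda^2\,\mathbb E_{q_s}\|\nabla h\|^2$ for all smooth $h$, where $\sigma_0\le\Lambda\le\sigma_0\sqrt d$. Then there are deterministic curves $\Gamma_s$, each depending only on $q_s$ and the schedule, such that*
$$\mathbb E\,\Delta(x,\Gamma_C)\le2\bar\nu\sqrt{\kappa\mathcal I}+8\bar\nu(3+\kappa)\sqrt{\Lambda/\sigma_0}\;d^{1/4}.$$

**Remark.** Taking $S=1$, every $\sigma_0$-smoothed law with Poincaré constant $o(d)$ has asymptotically consistent trajectories for fixed $M$. This includes smoothed log-concave laws with bounded covariance, whose Poincaré constant is $O(\log d)$ [7]. By tensorization, it also includes the uniform spherical mixture on $\{\pm1\}^d$, which has $2^d$ components, $r=d$ and $R=\sqrt d$.

## 4 Sharpness

The additive term in Theorem 3.1 is necessary even when all canonical curves coincide.

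**Theorem 4.1 (Matching lower bound).** *For every schedule and every $\sigma_0>0$ there are $c>0$ and $k_0$ with the following property. For all $d\ge k\ge k_0$, some spherical mixture in $\mathbb R^d$ with $r=k$, $S=2^k$ and means of equal norm satisfies*
$$\mathbb P\bigl(\Delta(x^{(1)},x^{(2)})\ge c\sqrt k\bigr)\ge\tfrac13.$$

**Remark.** Taking $k=\lceil\eta d\rceil$ shows that $o(d)$ in Corollary 3.2 cannot be replaced by any fixed positive multiple of $d$. The term $\sqrt{\log(M/\delta)}$ is already needed for $\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\ne1$. There $\Delta=|\sigma_0-\nu_T|\cdot\bigl|\|Z\|-\|Z'\|\bigr|$ for independent standard Gaussians $Z,Z'$, and $\|Z\|-\sqrt d$ converges in law to $\mathcal N(0,\frac12)$.

## 5 Related Works

***Diffusion sampling dynamics.*** Wang and Vastola [2] solved the Gaussian flow and observed that trajectories resemble planar rotations. Chen et al. [3, 4] documented their common shape. The closest result to ours is that of Zheng et al. [5], whose setting and alignment error we adopt. For one Gaussian, Chen et al. [6] computed the relative fluctuation of each Gram entry. Lemma A.6 gives a dimension-free alignment bound for that case, uniformly in time.

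Höppe et al. [8] predicted, by a heuristic calculation and experiments, that the flow of an $S$-point dataset returns the injected noise up to an error $O(\sqrt{\log S})$. Lemma A.4 proves this prediction, with mean square error at most $4\log S$. Logarithmic dependence on $S$ also appears in the different problem of discretizing stochastic samplers [9].

***Transport and alignment inequalities.*** Deducing contraction of the flow from Hessian bounds is due to Kim and Milman [10]; see also [11]. Chewi, Eichinger and Pooladian [12] combine Grönwall's inequality with de Bruijn's identity to compare flows from noise to data. Lemma A.2 uses these ingredients in the opposite direction.

Lemma A.4 adapts the transport proof of the Prékopa–Leindler inequality, in the spirit of [13, 14], to a map that need not be a gradient. The Procrustes formula is treated in [15]. Lemma A.5 is a dual form of the known comparison between Bures distance and Bures $\chi^2$-divergence; see [16].

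## 6 Conclusion

For Gaussian mixtures with subexponentially many components, radius and spectrum determine the shape of a sampling trajectory. This gives an exact criterion for consistency and an error of optimal order in $S$. Our results concern exact scores and exact ODE solutions. We do not know whether the logarithmic factor $\kappa$ is needed in Theorem 3.1(a), or whether the exponent $1/4$ in Theorem 3.4 is optimal.

## A Proofs for Sections 3 and 4

### A.1 Notations

Let $\sigma_t=\nu_t/\alpha_t$, which increases from $\sigma_0$ to $\sigma_0e^\kappa$. Note that $\nu_t\le\bar\nu$. For a law $p=\varrho*\mathcal N(0,\sigma_0^2I)$, write $p^\sigma=\varrho*\mathcal N(0,\sigma^2I)$. With $p=p_0$ and $u_{\sigma_t}=x_t/\alpha_t$, the PF-ODE becomes
$$\frac{du_\sigma}{d\sigma}=v_\sigma(u_\sigma)=:\epsilon_\sigma,\qquad v_\sigma=-\sigma\nabla\log p^\sigma.\tag{4}$$
For independent $X\sim\varrho$ and $\xi\sim\mathcal N(0,I)$, differentiating the Gaussian kernel gives Tweedie's formulas
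$$v_\sigma(u)=\mathbb E[\xi\mid X+\sigma\xi=u],\qquad\nabla v_\sigma(u)=\frac{I-\operatorname{Cov}(\xi\mid X+\sigma\xi=u)}\sigma\preceq\frac I\sigma.\tag{5}$$

Define functions of time
$$a(t)=\alpha_t-\alpha_T,\qquad F(\ell,t)=\sqrt{\alpha_t^2\ell^2+1-\alpha_t^2},\qquad f_\ell(t)=F(\ell,t)-F(\ell,T).$$
Then $D^{\Gamma_s}=(\|\mu_s\|a,f_{\ell_{s,2}},\dots,f_{\ell_{s,d}})$. Since $0\le\partial_\ell F\le1$,
$$f_1=0,\qquad|f_\ell(t)-f_{\ell'}(t)|\le|\ell-\ell'|.\tag{6}$$
Together with $0\le a\le1$, this proves (3).

For a finitely supported signed measure $\omega$ on $[0,T]$, write $\omega(h)=\int h\,d\omega$. Orthogonal maps preserve norms, so
$$\bigl|\|\omega(D^x)\|-\|\omega(D^y)\|\bigr|\le\|\omega\|_1\,\Delta(x,y).\tag{7}$$

### A.2 Structural lemmas

**Lemma A.1 (Forward flow).** *Solutions of (4) exist for all $\sigma\ge\sigma_0$ and carry $p$ to $p^\sigma$. The map $x_0\mapsto u_\sigma/\sigma$ is $\sigma_0^{-1}$-Lipschitz.*

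*Proof.* The field is smooth, and (5) gives $\langle u-u',v_\sigma(u)-v_\sigma(u')\rangle\le\|u-u'\|^2/\sigma$. Taking $u'=0$ rules out explosion. Applied to two solutions, it shows that $\|u_\sigma-u'_\sigma\|/\sigma$ is nonincreasing.

The heat equation reads $\partial_\sigma p^\sigma+\operatorname{div}(p^\sigma v_\sigma)=0$. By Liouville's formula, $p^\sigma(u_\sigma)\det(\partial u_\sigma/\partial x_0)=p(x_0)$. The flow is injective and both densities have mass one, so it carries $p$ to $p^\sigma$. ∎

We may therefore generate a labelled trajectory by drawing $C$, then drawing $x_0\sim q_C$, and solving (4) forward.

**Lemma A.2 (Comparison with one component).** *Let $\tilde x$ solve the PF-ODE of $q_C$ with $\tilde x_0=x_0$, and let $\tilde u$ be its rescaling. Set*
$$W=\int_{\sigma_0}^{\sigma_T}\bigl\|\nabla\log(p^\sigma/q_C^\sigma)(\tilde u_\sigma)\bigr\|\,d\sigma.$$
*Then $\sup_t\|x_t-\tilde x_t\|\le\bar\nu W$, so $\Delta(x,\tilde x)\le2\bar\nu W$. Moreover, $\mathbb EW^2\le\kappa\mathcal I$.*

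*Proof.* The vector $e=(u-\tilde u)/\sigma$ satisfies
$$e'=-\frac e\sigma+\frac{v_\sigma(u)-v_\sigma(\tilde u)}\sigma-\nabla\log(p^\sigma/q_C^\sigma)(\tilde u).$$
By (5), the sum of the first two terms has nonpositive inner product with $e$. Hence $\|e\|\le W$. The first claim follows from $x_t-\tilde x_t=\nu_te_{\sigma_t}$.

The pair $(C,\tilde u_\sigma)$ has density $\pi_sq_s^\sigma(u)$, and $\nabla\log p^\sigma(\tilde u_\sigma)=\mathbb E[\nabla\log q_C^\sigma(\tilde u_\sigma)\mid\tilde u_\sigma]$. Writing $\mathsf J$ for Fisher information, we get
$$\mathbb E\|\nabla\log(p^\sigma/q_C^\sigma)(\tilde u_\sigma)\|^2=\sum_s\pi_s\mathsf J(q_s^\sigma)-\mathsf J(p^\sigma)=-\frac1\sigma\frac d{d\sigma}I(C;\tilde u_\sigma).$$
The last step is de Bruijn's identity: the differential entropy of $p^\sigma$ has derivative $\sigma\mathsf J(p^\sigma)$, and likewise for $q_s^\sigma$. Cauchy–Schwarz and $\int_{\sigma_0}^{\sigma_T}d\sigma/\sigma=\kappa$ finish the proof. ∎

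**Lemma A.3 (Two Gaussians).** *If $q_i=\mathcal N(m_i,\Sigma_i)$ and $\Sigma_i\succeq\sigma^2I$ for $i=1,2$, then*
$$\int\sqrt{q_1q_2}\,\exp\Bigl(\frac{\sigma^2}{16}\|\nabla\log(q_1/q_2)\|^2\Bigr)\le1.$$

*Proof.* Put
$$P=\tfrac12(\Sigma_1^{-1}+\Sigma_2^{-1}),\qquad B=\tfrac12P^{-1/2}(\Sigma_1^{-1}-\Sigma_2^{-1})P^{-1/2},$$
$$w=(\Sigma_1+\Sigma_2)^{-1}(m_1-m_2),\qquad\eta=w^\top(\Sigma_1+\Sigma_2)w.$$
Then $I\pm B\succ0$. Completing the square gives $\sqrt{q_1q_2}=b\cdot\mathcal N(m,P^{-1})$, where
$$m=m_1-\Sigma_1w=m_2+\Sigma_2w,\qquad b=\det(I-B^2)^{1/4}e^{-\eta/4}.$$
At $u=m+P^{-1/2}\xi$,
$$V:=P^{-1/2}\nabla\log(q_1/q_2)(u)=\bar V-2B\xi,\qquad\bar V=2P^{-1/2}w.$$
The matrix harmonic–arithmetic mean inequality $P^{-1}\preceq\frac12(\Sigma_1+\Sigma_2)$ gives $\|\bar V\|^2\le2\eta$. For standard Gaussian $\xi$,
$$\mathbb Ee^{\|V\|^2/16}=\det(I-\tfrac12B^2)^{-1/2}\exp\Bigl(\tfrac1{16}\bar V^\top(I-\tfrac12B^2)^{-1}\bar V\Bigr)\le\det(I-B^2)^{-1/4}e^{\eta/4}=\frac1b.$$
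Here we used $(1-z/2)^2\ge1-z$ and $(I-\frac12B^2)^{-1}\preceq2I$. Finally, $P^{-1}\succeq\sigma^2I$ gives $\sigma\|\nabla\log(q_1/q_2)\|\le\|V\|$. ∎

**Lemma A.4 (Recovery of the noise).** *For a spherical mixture, $g=\lim_{\sigma\to\infty}u_\sigma/\sigma$ exists. Fix $\sigma\ge\sigma_0$ and a component $s$. For the trajectory through $u_\sigma=\mu_s+\sigma Z$, with $Z\sim\mathcal N(0,I)$,*
$$\mathbb E\exp\bigl(\|Z-g\|^2/8\bigr)\le\pi_s^{-1/2}.$$

*Proof.* Let $\phi$ be the standard Gaussian density. With $\lambda=1/\sigma$ and $y=u/\sigma$, equation (4) becomes
$$\frac{dy}{d\lambda}=m_\lambda(y):=\frac{\sum_j\pi_j\phi(y-\lambda\mu_j)\mu_j}{\rho_\lambda(y)},\qquad\rho_\lambda(y)=\sum_j\pi_j\phi(y-\lambda\mu_j).\tag{8}$$
This field is bounded and smooth up to $\lambda=0$. Its Jacobian is $\lambda$ times a covariance matrix, so it is positive semidefinite. Thus the map $G:y_\lambda\mapsto y_0=g$ is a $1$-Lipschitz diffeomorphism. Since $\partial_\lambda\rho_\lambda+\operatorname{div}(\rho_\lambda m_\lambda)=0$ and $\rho_0=\phi$,
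$$\rho_\lambda=\phi(G)\det\nabla G.$$

Fix $0<\theta<\frac12$. We claim that
$$\det\bigl((1-\theta)I+\theta\nabla G\bigr)\ge(\det\nabla G)^\theta.\tag{9}$$
Run the flow from $\lambda$ down to $0$. Its Jacobian starts at $I$ and solves $J'=-AJ$ with $A\succeq0$, so $\|J\|_{\rm op}\le1$. Hence $N=(1-\theta)I+\theta J$ is invertible, and
$$(\log\det N-\theta\log\det J)'=\theta\operatorname{tr}\bigl[A(I-JN^{-1})\bigr].$$
For $z=Nw$,
$$\langle z,(I-JN^{-1})z\rangle=(1-\theta)\Bigl[\tfrac12(\|w\|^2-\|Jw\|^2)+(\tfrac12-\theta)\|w-Jw\|^2\Bigr]\ge0.$$
The trace is therefore nonnegative, which proves (9).

Write $G_s(z)=G(\lambda\mu_s+z)$. The map $\Psi(z)=(1-\theta)z+\theta G_s(z)$ is injective because $\theta<1-\theta$. Using (9), and then $\rho_\lambda(\lambda\mu_s+z)\ge\pi_s\phi(z)$, we obtain
$$\begin{aligned}1\ge\int\phi(\Psi)\det\nabla\Psi\,dz&\ge\int\phi(z)^{1-\theta}\bigl(\phi(G_s)\det\nabla G_s\bigr)^\theta e^{\theta(1-\theta)\|z-G_s\|^2/2}\,dz\\&\ge\pi_s^\theta\,\mathbb Ee^{\theta(1-\theta)\|Z-g\|^2/2}.\end{aligned}$$
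Let $\theta\uparrow\frac12$. ∎

For positive semidefinite finite-rank operators on a real Hilbert space, the Bures–Wasserstein metric is given by
$$\mathsf b(G,K)^2=\operatorname{tr}G+\operatorname{tr}K-2\operatorname{tr}(K^{1/2}GK^{1/2})^{1/2}.$$
If $G=\sum_{i=1}^nX_i\otimes X_i$ and $K=\sum_{i=1}^nY_i\otimes Y_i$, the singular value decomposition gives the Procrustes formula [15]
$$\mathsf b(G,K)^2=\min_{H\in O(n)}\sum_i\Bigl\|X_i-\sum_jH_{ij}Y_j\Bigr\|^2.\tag{10}$$

**Lemma A.5 (Dual bound).** *If $\operatorname{range}G\subseteq\operatorname{range}K$, there is a symmetric operator $B$ on $\operatorname{range}K$ such that*
$$\operatorname{tr}(B^2K)\le\mathsf b(G,K)^2=\operatorname{tr}[B(G-K)].$$

*Proof.* On $\operatorname{range}K$, let $V=K^{-1/2}(K^{1/2}GK^{1/2})^{1/2}K^{-1/2}\succeq0$. Then $G=VKV$ and $\mathsf b^2=\operatorname{tr}[(V-I)^2K]$. Take $B=(V-I)(V+I)^{-1}$. It satisfies $VBV-B=(V-I)^2\succeq B^2$, which gives both claims. ∎

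**Lemma A.6 (One Gaussian).** *Let $\tilde x$ be a random trajectory of $\mathcal N(\mu,\Sigma)$, where $0\prec\Sigma\preceq\Lambda^2I$ and $\Lambda\ge1$. Let $\Gamma$ be its canonical curve. Then $\mathbb E\Delta(\tilde x,\Gamma)\le14\Lambda$, and with probability at least $1-\delta$,*
$$\Delta(\tilde x,\Gamma)\le\Lambda\bigl(14+\sqrt{2\log(1/\delta)}\bigr).$$

*Proof.* Solving the linear ODE gives $\tilde x_t=\alpha_t\mu+(\alpha_t^2\Sigma+(1-\alpha_t^2)I)^{1/2}Z$ with $Z\sim\mathcal N(0,I)$. Work in an eigenbasis of $\Sigma$, and let $\mu^i$ be the coordinates of $\mu$. The coordinates of $D^{\tilde x}$ are $X_i=\mu^ia+Z_if_{\ell_i}$.

Parametrize time by $\vartheta=\arccos\alpha_t\in[0,\vartheta_T]$. Let $\mathcal H$ be the Sobolev space of functions vanishing at $\vartheta_T$, with $\|h\|^2=\frac\pi2\int_0^{\vartheta_T}|h'|^2d\vartheta$. Then $\sup|h|\le\|h\|$.

We first bound the length of the curve $\ell\mapsto f_\ell$ in $\mathcal H$. From $F^2=\ell^2\cos^2\vartheta+\sin^2\vartheta$,
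$$|\partial_\vartheta\partial_\ell F|=\frac{\ell\sin\vartheta\cos\vartheta\,(1+F^2)}{F^3}\le1+\frac1{2F},\qquad\int_0^{\pi/2}\frac{d\vartheta}{F^2}=\frac\pi{2\ell}.$$
Therefore
$$L:=\int_0^\Lambda\|\partial_\ell f_\ell\|\,d\ell\le\frac\pi2\int_0^\Lambda\Bigl(1+\frac1{2\sqrt\ell}\Bigr)d\ell\le\pi\Lambda.$$
Since $f_1=0$, every $f_{\ell_i}$ has norm at most $L$.

Set
$$G=\sum_iX_i\otimes X_i,\qquad K=\mathbb EG=\|\mu\|^2a\otimes a+\sum_if_{\ell_i}\otimes f_{\ell_i}.$$
The corresponding operator for $D^\Gamma$ is $K-f_{\ell_1}\otimes f_{\ell_1}$. By (10) with $n=d+1$, it is within distance $L$ of $K$. By (10) with $n=d$ and the triangle inequality,
$$\Delta(\tilde x,\Gamma)\le\mathsf b(G,K)+L.$$

Now $G-K=a\otimes h+h\otimes a+N$, where
$$h=\sum_i\mu^iZ_if_{\ell_i},\qquad N=\sum_i(Z_i^2-1)f_{\ell_i}\otimes f_{\ell_i}.$$
Take $B$ from Lemma A.5. Both $\|\mu\|^2\|Ba\|^2$ and $\|K^{1/4}BK^{1/4}\|_{\rm HS}^2$ are at most $\operatorname{tr}(B^2K)\le\mathsf b^2$. For the second, use AM–GM in an eigenbasis of $K$. Applying Cauchy–Schwarz to $\mathsf b^2=2\langle Ba,h\rangle+\operatorname{tr}(BN)$ yields
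$$\mathsf b(G,K)\le\frac{2\|h\|}{\|\mu\|}+\|K^{-1/4}NK^{-1/4}\|_{\rm HS}.$$
If $\mu=0$, all terms involving $a$ or $h$ are absent.

The first term has mean at most $2L$. The second has mean square $2\sum_i\langle f_{\ell_i},w_i\rangle^2$, where $w_i=K^{-1/2}f_{\ell_i}$. These vectors satisfy $\sum_iw_i\otimes w_i\preceq I$. Since $f_{\ell_i}=\int_1^{\ell_i}\partial_\ell f_\ell\,d\ell$, Minkowski's inequality gives
$$\Bigl(\sum_i\langle f_{\ell_i},w_i\rangle^2\Bigr)^{1/2}\le\int_0^\Lambda\Bigl(\sum_i\langle\partial_\ell f_\ell,w_i\rangle^2\Bigr)^{1/2}d\ell\le L.$$
Hence $\mathbb E\Delta(\tilde x,\Gamma)\le(3+\sqrt2)\pi\Lambda\le14\Lambda$.

By (6), $|f_{\ell_i}(t)|\le\Lambda$, so $\Delta(\tilde x,\Gamma)$ is a $\Lambda$-Lipschitz function of $Z$. Gaussian concentration gives the tail bound. ∎

### A.3 Uniform high-probability bounds

*Proof of Theorem 3.1(a) and the expectation bound.* Lemma A.2 gives
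$$\Delta(x,\Gamma_C)\le2\bar\nu W+\Delta(\tilde x,\Gamma_C).\tag{11}$$
The expectation bound follows from Lemmas A.2 and A.6.

For the tail bound, fix $\sigma$ and omit it from the densities. Each $q_s^\sigma$ has covariance at least $\sigma^2I$. We have
$$\nabla\log(p/q_s)=\sum_j\frac{\pi_jq_j}p\nabla\log(q_j/q_s),\qquad p\ge\sqrt{\pi_sq_s\,\pi_jq_j}.$$
Jensen's inequality and Lemma A.3 give
$$\mathbb Ee^{\sigma^2\|\nabla\log(p/q_C)(\tilde u_\sigma)\|^2/16}\le\sum_{s,j}\int\frac{\pi_sq_s\,\pi_jq_j}p\,e^{\sigma^2\|\nabla\log(q_j/q_s)\|^2/16}\le\sum_{s,j}\sqrt{\pi_s\pi_j}\le S.$$
Applying Jensen's inequality to the probability measure $d\sigma/(\kappa\sigma)$ yields $\mathbb Ee^{W^2/(16\kappa^2)}\le S$. Thus $W\le4\kappa\sqrt{\log(2SM/\delta)}$ except with probability $\delta/(2M)$.

Apply Lemma A.6 conditionally on $C$, with the same failure probability. A union bound over the $M$ trajectories in (11) proves (a), and (2) is the triangle inequality. ∎

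*Proof of Proposition 3.3.* Put $k=\min\{r,\log S\}$. We first find a random vector $z_*$ such that, for every $\sigma\ge\sigma_0$,
$$\mathbb Ee^{\|Z-z_*\|^2/8}\le e^{k/2},\qquad\mathbb Ee^{\|\epsilon_\sigma-z_*\|^2/8}\le e^{k/2}.\tag{12}$$

If $k=\log S$, take $z_*=g$. The first bound follows from Lemma A.4 and $\sum_s\sqrt{\pi_s}\le\sqrt S$. For the second, realize $u_\sigma\sim p^\sigma$ as $X+\sigma\xi$, as in (5). Lemma A.4 gives $\mathbb Ee^{\|\xi-g\|^2/8}\le\sqrt S$. Since $g$ is a function of $u_\sigma$ and $\epsilon_\sigma=\mathbb E[\xi\mid u_\sigma]$, conditional Jensen applies.

If $k=r$, let $P$ project onto the span of the means, let $Q=I-P$, and take $z_*=QZ$. Since $Qv_\sigma(u)=Qu/\sigma$, we have $Q\epsilon_\sigma=QZ$, as observed in [5]. By (5) and Jensen's inequality, both expectations in (12) are at most $\mathbb Ee^{\|P\xi\|^2/8}=(4/3)^{r/2}\le e^{r/2}$.

By (12) and Cauchy–Schwarz, $\mathbb Ee^{\|\epsilon_\sigma-Z\|^2/32}\le e^{k/2}$. For $0\le j\le\lceil\log_2(1/\alpha_T)\rceil$, define
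$$s_j=2^j\bar\nu,\qquad A_j=\frac1{s_j}\int_{\sigma_0}^{s_j}\|\epsilon_\sigma-Z\|\,d\sigma.$$
There are at most $N_T$ indices, and Jensen's inequality gives $\mathbb Ee^{A_j^2/32}\le e^{k/2}$. With probability at least $1-\delta$, therefore,
$$\max_jA_j\le4\sqrt{k+2\log(N_T/\delta)}.$$
Given $t$, choose the least $j$ with $\sigma_t\le s_j$. It exists because $\sigma_T\le\bar\nu/\alpha_T$. Then $\alpha_t\le\min\{1,\bar\nu/\sigma_t\}\le2\bar\nu/s_j$, so
$$\|x_t-\alpha_t\mu_C-\nu_tZ\|=\alpha_t\Bigl\|\int_{\sigma_0}^{\sigma_t}(\epsilon_\sigma-Z)\,d\sigma\Bigr\|\le2\bar\nu A_j.\qquad∎$$

*Proof of Theorem 3.1(b).* Here $\tilde x_t=\alpha_t\mu_C+\nu_tZ$. Apply Proposition 3.3, and Lemma A.6 with $\Lambda=\bar\nu$, each with failure probability $\delta/(2M)$. Let $\tau^2=k+2\log(2MN_T/\delta)$, so that $\tau^2\ge2\log4$. With probability at least $1-\delta$, every $m$ satisfies
$$\Delta(x^{(m)},\Gamma_{C_m})\le\bar\nu(16\tau+14+\tau)\le26\bar\nu\tau.\qquad∎$$

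### A.4 Proof of the consistency criterion

*Proof of Corollary 3.2.* In each of the three cases, Theorem 3.1 gives $\max_m\Delta(x^{(m)},\Gamma_{C_m})=o_{\mathbb P}(\sqrt d)$. Sufficiency follows from (3).

For necessity, we show that every deterministic sequence of pairs of canonical curves satisfies
$$\Delta(\Gamma,\Gamma')=o(\sqrt d)\quad\Longrightarrow\quad\|\Gamma(0)-\Gamma'(0)\|=o(\sqrt d).\tag{13}$$
Because the sequence is arbitrary, this implication is uniform over pairs, and so it transfers to convergence in probability.

Let $\mathcal J=[\min\{\sigma_0,1\},\Lambda]$ and $\mathcal C_*=\{h\in C(\mathcal J):h(1)=0\}$. We claim that the pairs $(\omega(a),\ \ell\mapsto\omega(f_\ell))$ are dense in $\mathbb R\times\mathcal C_*$.

A continuous functional annihilating these pairs is given by a number $c$ and a signed measure $\gamma$ on $\mathcal J$ such that
$$c\alpha+\int\sqrt{1+\alpha^2(\ell^2-1)}\,d\gamma(\ell)$$
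is constant for $\alpha\in[\alpha_T,1]$. This function is real analytic on $(-1,1)$, so it is constant there. Its Taylor coefficients at $0$ give $c=0$ and $\int(\ell^2-1)^nd\gamma=0$ for all $n\ge1$. By Weierstrass approximation, $\gamma$ annihilates $\mathcal C_*$. The Hahn–Banach theorem proves the claim.

Since $a(0)>0$, a small correction at time $0$ lets us prescribe $\omega(a)$ exactly in such an approximation. Now assume $\Delta(\Gamma,\Gamma')=o(\sqrt d)$ and fix $\eta>0$.

First choose $\omega$ with $\omega(a)=1$ and $\sup_\ell|\omega(f_\ell)|\le\eta$. Then $\|\omega(D^\Gamma)\|$ is within $\eta\sqrt d$ of $\|\mu\|$. As $\omega$ does not depend on $d$ and $\eta$ is arbitrary, (7) gives $\|\mu\|-\|\mu'\|=o(\sqrt d)$.

Next, for $h\in\mathcal C_*$, choose $\omega$ with $\omega(a)=0$ and $\sup_\ell|\omega(f_\ell)-h(\ell)|\le\eta$. Then $\|\omega(D^\Gamma)\|$ is within $\eta\sqrt d$ of $(\sum_{i\ge2}h(\ell_i)^2)^{1/2}$. Let $\gamma_d,\gamma_d'$ be the empirical laws of $(\ell_i)_{i\ge2}$ and $(\ell_i')_{i\ge2}$. By (7), $\int h^2\,d(\gamma_d-\gamma_d')\to0$.

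Every continuous function on $\mathcal J$ is a constant plus a difference of two such squares. Hence $\gamma_d-\gamma_d'\to0$ weakly. Compactness of $\mathcal J$ gives
$$\frac1{d-1}\sum_{i\ge2}(\ell_i-\ell_i')^2=W_2^2(\gamma_d,\gamma_d')\to0.$$
This proves (13). ∎

### A.5 Proof for Poincaré components

*Proof of Theorem 3.4.* Consider first a trajectory $x$ of a single component $q_s$. Let $n=\lceil\sqrt{\sigma_0/\Lambda}\,d^{1/4}\rceil\le d$, and put $s_j=\sigma_0e^{j\kappa/n}$ and $y_j=u_{s_j}/s_j$.

If $s_j\le\sigma_t\le s_{j+1}$, then $\alpha_ts_j\le\bar\nu$ and
$$\|x_t-\alpha_ts_jy_j\|\le\frac{\bar\nu\kappa}nA_j,\qquad A_j=\frac n\kappa\int_{s_j}^{s_{j+1}}\|\epsilon_\sigma\|\frac{d\sigma}\sigma.\tag{14}$$
By (5) and Jensen's inequality, $\mathbb Ee^{A_j^2/4}\le2^{d/2}$. Hence $\mathbb E\max_{j<n}A_j^2\le4\log n+2d\log2\le4d$.

Let $G=(\langle y_i,y_j\rangle)_{0\le i,j<n}$ and $K=\mathbb EG$. Almost surely, $\operatorname{range}G\subseteq\operatorname{range}K$. Let $e_j$ be orthonormal eigenvectors of $K$ with eigenvalues $k_j>0$, and set $Y_j=\sum_ie_j(i)y_i$. Then $\mathbb E\|Y_j\|^2=k_j$.

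In this basis, $\operatorname{tr}(B^2K)=\frac12\sum_{j,l}(k_j+k_l)B_{jl}^2$. Lemma A.5, Cauchy–Schwarz and the Poincaré inequality give
$$\mathbb E\,\mathsf b(G,K)^2\le\sum_{j,l}\frac{2\operatorname{Var}\langle Y_j,Y_l\rangle}{k_j+k_l}\le8\Lambda^2\sum_j\frac1{k_j}\,\mathbb E\sum_l\|(\nabla Y_l)^\top Y_j\|^2,$$
where derivatives are taken in $x_0$. By Bessel's inequality and Lemma A.1, every vector $z$ satisfies
$$\sum_l\|(\nabla Y_l)^\top z\|^2\le\sum_i\|(\nabla y_i)^\top z\|^2\le n\|z\|^2/\sigma_0^2.$$
Thus $\mathbb E\,\mathsf b(G,K)^2\le8\Lambda^2n^2/\sigma_0^2$.

For an independent copy $x'$, the triangle inequality gives $\mathbb E\,\mathsf b(G,G')\le6\Lambda n/\sigma_0$. By (10), some $H\in O(d)$ satisfies $\max_{j<n}\|y_j-Hy_j'\|\le\mathsf b(G,G')$. Combining this with (14),
$$\mathbb E\Delta(x,x')\le2\bar\nu\Bigl(\frac{6\Lambda n}{\sigma_0}+\frac{4\kappa\sqrt d}n\Bigr)\le8\bar\nu(3+\kappa)\sqrt{\Lambda/\sigma_0}\;d^{1/4}.$$
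By Fubini's theorem, some realization $\Gamma_s$ of $x'$ satisfies the same bound for $\mathbb E\Delta(x,\Gamma_s)$. For the full mixture, Lemma A.2 adds at most $2\bar\nu\sqrt{\kappa\mathcal I}$. ∎

### A.6 Proof of the lower bound

*Proof of Theorem 4.1.* Let $\zeta$ be a random trajectory of the one-dimensional law $\frac12\mathcal N(-1,\sigma_0^2)+\frac12\mathcal N(1,\sigma_0^2)$. Equation (8) reads $dy/d\lambda=\tanh(\lambda y)$, with $y_0=g$ standard Gaussian. Linearizing at the zero solution gives
$$\frac{\partial\zeta_t}{\partial g}\Big|_{g=0}=\psi(t):=\nu_t\exp\Bigl(\frac{\alpha_t^2}{2\nu_t^2}\Bigr).$$

We claim that $\psi\notin\operatorname{span}\{1,\nu,\alpha\}$. Suppose $\psi=c_0+c_1\nu+c_2\alpha$. Both $\psi$ and $\nu$ are even analytic functions of $\alpha\in(-1,1)$, so $c_2=0$. With $w=\alpha^2/\nu^2$, the identity implies
$$(e^{w/2}-c_1)^2=c_0^2\bigl(1-(\sigma_0^2-1)w\bigr)$$
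on an interval, and hence for all real $w$. This fails as $w\to\infty$.

Consequently, there is a finitely supported $\omega$ with $\omega(a)=\omega(f_{\sigma_0})=0$ and $\omega(\psi-\psi(T))\ne0$. The variable $\omega(D^\zeta)$ is then a nonconstant smooth function of $g$, so
$$0<\tau^2:=\mathbb E\,\omega(D^\zeta)^2<\infty.$$
Neither $\omega$ nor $\tau$ depends on $k$ or $d$.

Let $\mathcal V=\{\pm1\}^k\times\{0\}^{d-k}$ and fix $v\in\mathcal V$. Take
$$p_0=\tfrac12q_1+\tfrac12q_2,\qquad q_1=\mathcal N(v,\sigma_0^2I),\qquad q_2=\operatorname{Unif}(\mathcal V)*\mathcal N(0,\sigma_0^2I).$$
This is a spherical mixture with $2^k$ means of equal norm, spanning $k$ dimensions. Apply Lemma A.2 to the displayed two-part decomposition. It gives
$$\mathbb E\sup_t\|x_t-\tilde x_t\|^2\le\bar\nu^2\kappa\log2.$$
Thus $\omega(D^x)-\omega(D^{\tilde x})$ is bounded in probability, uniformly in $k$ and $d$.

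For label $1$, we have $D^{\tilde x}=av+f_{\sigma_0}Z$, so $\omega(D^{\tilde x})=0$. For label $2$, the flow acts coordinatewise, and its first $k$ coordinates are independent copies of $\zeta$. By the law of large numbers, $\|\omega(D^{\tilde x})\|\ge\frac12\tau\sqrt k$ with probability tending to one as $k\to\infty$.

Two independent trajectories have different labels with probability $\frac12$. By (7),
$$\mathbb P\Bigl(\Delta(x^{(1)},x^{(2)})\ge\frac{\tau\sqrt k}{4\|\omega\|_1}\Bigr)\ge\frac12-o(1)$$
as $k\to\infty$, uniformly in $d\ge k$. ∎
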